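# Second-order gradient estimation schemes for noisy functions: bounds on the stochastic error and the nonexistence of nine-point 3-designs in $\mathbb{R}^3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the stochastic error of the factorial gradient estimation schemes of Brekelmans, Driessen, Hamers and den Hertog can be matched with an arbitrary number $N$ of evaluations. We allow all linear schemes in $n\ge2$ variables that take steps of length at most $h$ and are exact for quadratic functions. Under i.i.d. noise of variance $\sigma^2$, such a scheme attains the factorial error $n^2\sigma^2/(Nh^2)$ only if its directions form a spherical 3-design.

Our first result is that this is impossible for nine evaluations in three variables, which proves a conjecture of Bajnok and of Hardin and Sloane. We show that all complex solutions of the design equations have the same fourth moment, and that this moment is too small for real points.

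Our second result is the exact minimum for odd $N$ with $2n<N<5n/2$. It equals $\big(\frac45+\frac{(n-2)^2}{N-5}\big)\sigma^2/h^2$ and is attained by a scheme containing a regular pentagon. With known constructions, this gives the minimal stochastic error for all $N\ge2n$, except for $(n,N)=(3,9)$ and $(5,13)$. For these two pairs we prove that it exceeds the factorial value, by less than 1.6%.

**Key words:** Design of Experiments, gradient estimation, lower bounds, noisy functions, spherical designs

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$, $n\ge2$, be a smooth function whose gradient is needed at a point $x$. An evaluation at a point $y$ returns

$$g(y)=f(y)+\varepsilon(y).$$

The errors of different evaluations are i.i.d., with mean zero, variance $\sigma^2>0$ and finite fourth moment $M_4$.

Brekelmans, Driessen, Hamers and den Hertog [6] compare finite differences with Design of Experiments (DoE) schemes in this model. They split the estimation error into a deterministic and a stochastic part. For a factorial scheme with $N$ evaluations at distance $h$ from $x$ they find

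$$E\|\text{error}_s\|^2=\frac{n^2\sigma^2}{Nh^2},\qquad VAR\|\text{error}_s\|^2=\frac{n^4}{N^3h^4}\Big(M_4+\big(\tfrac{2N}{n}-3\big)\sigma^4\Big).\tag{1}$$

Central finite differences (CFD) and their replications satisfy the same formulas. In the analysis of all these schemes each direction is paired with its opposite. This removes the quadratic term from the deterministic error, and it forces $N$ to be even.

In this paper we keep exactness for quadratic functions, but allow any number of evaluations, any points within distance $h$, and any weights. The mean error in (1) is then a lower bound, and attaining it is equivalent to finding a spherical 3-design in the sense of Delsarte, Goethals and Seidel [8]. We prove that no such design has nine points in $\mathbb{R}^3$ (Theorem 2). For odd $N$ with $2n<N<5n/2$ we find the sharp bound that replaces (1), and a scheme that attains it (Theorem 3).

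Bajnok [1] constructed 3-designs for all even $N\ge2n$ and all odd $N\ge5n/2$, except for $(n,N)=(3,9)$ and $(5,13)$, and conjectured that no other sizes occur. The nine-point question is older. Hardin and Sloane [10] report that Bajnok announced such a design in 1993 and later conjectured that it does not exist, and they make the same conjecture. Polynomial methods exclude many odd sizes [5, 2], including seven points in $\mathbb{R}^3$, but they leave nine points undecided [16]. Recent algebraic work classifies the ten-point 3-designs in $\mathbb{R}^4$ [17] and forces opposite pairs in small designs of higher odd strength [7]. These results concern exact designs, and do not say which scheme is best when a design is unavailable.

In optimization, spherical designs are used for gradient estimation in [9]. Lam, Li and Zhang [13] give minimax bounds for the total error of linear schemes. Their bounds are exact for one variable and an even number of evaluations, and leave a dimension-dependent gap in general. We consider the narrower criterion in (1) and obtain exact values in several variables.

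Section 2 describes the class of schemes. Section 3 treats nine evaluations, and Section 4 treats the pentagon scheme. Section 5 collects and compares the results, and Section 6 concludes.

## 2 Gradient estimation using second-order schemes

A scheme consists of directions $d_k\in\mathbb{R}^n$ with $\|d_k\|\le1$ and weights $w_k\in\mathbb{R}^n$, $k=1,\dots,N$. Directions may be repeated. The estimator is

$$\hat\beta=\frac1h\sum_k g(x+hd_k)\,w_k .$$

We call the scheme *second-order* if, without noise, it is exact for all polynomials of degree at most two. This means that

$$\sum_k w_k=0,\qquad \sum_k w_kd_k^T=I,\qquad \sum_k q(d_k)w_k=0\ \text{ for every quadratic form } q.\tag{2}$$

As in [6], put $\text{error}_d=E\hat\beta-\nabla f(x)$ and $\text{error}_s=\hat\beta-E\hat\beta$. Let

$$C=\sum_kw_kw_k^T,\qquad S=\operatorname{tr}C=\sum_k\|w_k\|^2 .$$

Expanding the quadratic form $h^2\|\text{error}_s\|^2=\sum_{k,l}w_k^Tw_l\,\varepsilon_k\varepsilon_l$ and its square gives

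$$E\|\text{error}_s\|^2=\frac{S\sigma^2}{h^2},\qquad VAR\|\text{error}_s\|^2=\frac{2\sigma^4\operatorname{tr}C^2+(M_4-3\sigma^4)\sum_k\|w_k\|^4}{h^4}.\tag{3}$$

The vectors $d_k$ form a *spherical 3-design* if

$$d_k^Td_k=1\ \text{ for all }k,\qquad \sum_kd_k=0,\qquad \sum_kd_kd_k^T=\frac NnI,\qquad \sum_kd_k\otimes d_k\otimes d_k=0.\tag{4}$$

The following bound is the classical argument for orthogonal designs; compare Box [3].

**Theorem 1** *For second-order schemes we have $S\ge n^2/N$. Equality holds if and only if the $d_k$ form a spherical 3-design and $w_k=\frac nNd_k$. Every spherical 3-design yields a second-order scheme in this way, and that scheme satisfies both formulas in (1).*

**Proof.** By (2) we have $\sum_kd_k^Tw_k=n$. Hence

$$S-\frac{n^2}{N}=\sum_k\Big\|w_k-\frac nNd_k\Big\|^2+\frac{n^2}{N^2}\sum_k\big(1-\|d_k\|^2\big).$$

Both sums are nonnegative. For unit vectors $d_k$ with $w_k=\frac nNd_k$, conditions (2) and (4) are equivalent. In that case $C=\frac nNI$, and (3) becomes (1). ■

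The deterministic error of these schemes is also under control. Let $D_3$ bound the absolute value of all third directional derivatives of $f$ along unit vectors. By (2) and Taylor's formula, $\text{error}_d=\frac1h\sum_kR_kw_k$ with $|R_k|\le h^3D_3/6$. Therefore

$$\|\text{error}_d\|^2\le\tfrac1{36}N\lambda_{\max}(C)\,h^4D_3^2 .\tag{5}$$

For a 3-design this equals $nh^4D_3^2/36$, the bound for CFD in [6].

## 3 Gradient estimation using nine evaluations

Take $n=3$ and $N=9$. After removing rotations, (4) consists of fifteen equations in fifteen unknowns, so a parameter count shows no obstruction. The equations do have complex solutions, and we will use one of them to exclude real solutions.

We call $d_1,\dots,d_9\in\mathbb{C}^3$ a *complex design* if (4) holds, with ordinary transposes and no conjugation. Put

$$G_{ij}=d_i^Td_j,\qquad m_r=\sum_{i,j}G_{ij}^r .$$

**Theorem 2** *For every complex design of nine vectors in $\mathbb{C}^3$ we have $m_4=459/32$. Consequently, there is no spherical 3-design with nine points in $\mathbb{R}^3$, even if repeated points are allowed.*

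The proof rests on two lemmas.

### 3.1 A complex design

**Lemma 1** *There is a complex design with $m_4=459/32$.*

**Proof.** Use the coordinates $\zeta=x_1+\mathrm{i}x_2$, $\eta=x_1-\mathrm{i}x_2$, $z=x_3$, in which

$$d^Td'=\tfrac12(\zeta\eta'+\eta\zeta')+zz'.$$

Let $a$ and $b$ be the real cube roots of $-\frac12+\frac{\sqrt2}4$ and $-\frac12-\frac{\sqrt2}4$. Then $ab=\frac12$, $a^3+b^3=-1$ and $a^3-b^3=1/\sqrt2$. Take the nine points

$$(\omega,\omega^{-1},0),\qquad \big(a\omega,b\omega^{-1},\tfrac1{\sqrt2}\big),\qquad \big(b\omega,a\omega^{-1},-\tfrac1{\sqrt2}\big),\qquad \omega^3=1 .$$

Each satisfies $\zeta\eta+z^2=1$. The sum of a monomial $\zeta^j\eta^kz^l$ over these points vanishes unless $3$ divides $j-k$. Among the remaining monomials of degree one to three, $z$, $z^3$, $\zeta\eta z$, $\zeta^3$ and $\eta^3$ have sum zero, while $z^2$ and $\zeta\eta$ have sums $3$ and $6$. This proves (4).

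The monomials $z^4$, $\zeta\eta z^2$, $\zeta^2\eta^2$, $\zeta^3z$, $\eta^3z$ have sums $\frac32,\frac32,\frac92,\frac32,-\frac32$. The multinomial theorem now gives

$$m_4=\big(\tfrac32\big)^2+3\big(\tfrac32\big)^2+\tfrac38\big(\tfrac92\big)^2-\big(\tfrac32\big)^2=\tfrac{459}{32}.\qquad ■$$

### 3.2 Seven identities

The elementary symmetric functions of nine numbers vanish in degrees above nine. Passing between these functions and power sums is a classical device for equal-weight quadrature and for designs on the circle; see e.g. [11]. We apply it to the projections of a design on a random direction.

**Lemma 2** *All complex designs have the same value of $m_4$.*

**Proof.** We derive a nonsingular linear system for seven invariants of a design.

*Step 1: the invariants.* Let

$$Z_{abc}=\sum_{i,j,k}G_{ij}^aG_{ik}^bG_{jk}^c,$$

which is symmetric in $a,b,c$. Summing over $k$ and using (4) gives

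$$Z_{abc}=0\ \text{ if } b+c\in\{1,3\},\qquad Z_{a00}=9m_a,\qquad Z_{a20}=3m_a,\qquad Z_{a11}=3m_{a+1}.\tag{6}$$

Moreover $m_0=81$, $m_2=27$ and $m_1=m_3=0$. For $a+b+c\le7$, the only sums not covered by (6) are

$$\tau_1=Z_{222},\qquad\tau_2=Z_{322},\qquad\tau_3=Z_{331}.$$

Our unknown is $y=(m_4,m_5,m_6,m_7,\tau_1,\tau_2,\tau_3)$. We call a quantity *constant* if it has the same value for all complex designs, and write $\equiv$ for equality up to an additive constant.

*Step 2: the identities.* Let $u$ be a standard normal vector in $\mathbb{R}^3$. Define

$$\rho=\|u\|^2,\qquad t_k=u^Td_k,\qquad p_l=\sum_kt_k^l,\qquad Q^{(r)}_{ab}=\sum_{i,j}G_{ij}^r\,t_i^at_j^b .$$

For a formal power series $F$ in $u$, let $F_l$ denote its homogeneous part of degree $l$. By (4) we have $p_1=p_3=0$ and $p_2=3\rho$. Hence

$$\Pi:=\prod_k(1-t_k)=e^{-3\rho/2}\,\Psi,\qquad \Psi=\exp\Big(-\sum_{l\ge4}\frac{p_l}{l}\Big).$$

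We also need the series

$$A^{(r)}=\sum_{i\ne j}\frac{G_{ij}^r}{(1-t_i)(1-t_j)},\qquad A^{(r)}_l=\sum_{a+b=l}Q^{(r)}_{ab}-(l+1)p_l .\tag{7}$$

We abbreviate $A=A^{(2)}$, $A'=A^{(3)}$, $Q=Q^{(2)}$ and $Q'=Q^{(3)}$.

The series $\Pi$, $p_4\Pi$ and $A^{(r)}\Pi$ are polynomials of degree at most $9$, $13$ and $7$. So $(e^{-3\rho/2}F)_l=0$ for the seven pairs

$$(F,l)=(\Psi,10),\ (\Psi,12),\ (\Psi,14),\ (p_4\Psi,14),\ (A\Psi,8),\ (A\Psi,10),\ (A'\Psi,8).$$

A homogeneous polynomial $H$ of degree $j$ satisfies $E(\rho H)=(j+3)EH$. Taking expectations, each of the seven pairs therefore gives

$$\sum_{j=0}^{l/2}\frac{(-3/2)^j}{j!}\,\frac{(l+1)!!}{(l+1-2j)!!}\;EF_{l-2j}=0 .\tag{8}$$

*Step 3: the expectations.* By Isserlis' formula [12], the expectation of a product of linear forms in $u$ is the sum, over all pairings of the factors, of the products of their inner products. By multilinearity this also holds for complex vectors. Counting pairings and using $G_{ii}=1$, we get

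$$E\big(p_cQ^{(r)}_{ab}\big)=\sum_{\alpha,\beta,\gamma\ge0}\frac{a!\,b!\,c!\;Z_{r+\alpha,\beta,\gamma}}{\alpha!\,\beta!\,\gamma!\,(a-\alpha-\beta)!!\,(b-\alpha-\gamma)!!\,(c-\beta-\gamma)!!},\tag{9}$$

$$EQ^{(r)}_{ab}=\sum_{\alpha\ge0}\frac{a!\,b!\;m_{r+\alpha}}{\alpha!\,(a-\alpha)!!\,(b-\alpha)!!}.\tag{10}$$

In both sums all arguments of double factorials must be even and nonnegative. Note that $p_ap_b=Q^{(0)}_{ab}$, and that $Ep_l$ and $E(\rho p_l)$ are constant. Table 1 contains every instance of (9) that we need.

| Product | Expectation by (9), up to a constant | After applying (6) |
|---|---|---|
| $p_4^3$ | $216Z_{400}+3456Z_{311}+1728Z_{222}$ | $12312m_4+1728\tau_1$ |
| $p_4^2p_6$ | $2520Z_{400}+8640Z_{420}+43200Z_{311}+25920Z_{222}+11520Z_{331}$ | $178200m_4+25920\tau_1+11520\tau_3$ |
| $p_4p_5^2$ | $360Z_{500}+7200Z_{411}+14400Z_{322}$ | $24840m_5+14400\tau_2$ |
| $p_4Q_{22}$ | $6Z_{400}+48Z_{311}+24Z_{222}$ | $198m_4+24\tau_1$ |
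| $p_6Q_{22}$ | $30Z_{400}+360Z_{311}+360Z_{222}$ | $1350m_4+360\tau_1$ |
| $p_4Q_{24}$ | $36Z_{400}+168Z_{420}+288Z_{311}+144Z_{222}+192Z_{331}$ | $1692m_4+144\tau_1+192\tau_3$ |
| $p_4Q_{33}$ | $18Z_{500}+216Z_{411}+216Z_{322}$ | $810m_5+216\tau_2$ |
| $p_5Q_{23}$ | $120Z_{322}$ | $120\tau_2$ |
| $p_4Q'_{11}$ | $3Z_{400}+12Z_{311}$ | $63m_4$ |
| $p_6Q'_{11}$ | $15Z_{400}+90Z_{311}$ | $405m_4$ |
| $p_4Q'_{13}$ | $9Z_{400}+36Z_{420}+36Z_{311}+24Z_{331}$ | $297m_4+24\tau_3$ |
| $p_4Q'_{22}$ | $6Z_{500}+48Z_{411}+24Z_{322}$ | $198m_5+24\tau_2$ |
| $p_5Q'_{12}$ | $0$ | $0$ |

Table 1: Expectations of sums over three indices.

Next we expand the series. We have $\Psi_0=1$, $\Psi_1=\Psi_2=\Psi_3=0$, $\Psi_l=-p_l/l$ for $4\le l\le7$, and

$$\begin{aligned}
\Psi_8&=-\frac{p_8}8+\frac{p_4^2}{32},\qquad \Psi_{10}=-\frac{p_{10}}{10}+\frac{p_4p_6}{24}+\frac{p_5^2}{50},\\
\Psi_{12}&=-\frac{p_{12}}{12}+\frac{p_4p_8}{32}+\frac{p_5p_7}{35}+\frac{p_6^2}{72}-\frac{p_4^3}{384},\\
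\Psi_{14}&=-\frac{p_{14}}{14}+\frac{p_4p_{10}}{40}+\frac{p_5p_9}{45}+\frac{p_6p_8}{48}+\frac{p_7^2}{98}-\frac{p_4^2p_6}{192}-\frac{p_4p_5^2}{200}.
\end{aligned}$$

From (4) we get $Q_{0b}=3p_b$ and $Q_{1b}=Q'_{0b}=0$. So (7) gives $A_1=A_3=A'_1=0$ and

$$A_0=18,\quad A_2=9\rho,\quad A_4=p_4+Q_{22},\quad A_5=2Q_{23},\quad A_6=-p_6+2Q_{24}+Q_{33},$$

$$A'_0=-9,\quad A'_2=Q'_{11}-9\rho,\quad A'_3=2Q'_{12},\quad A'_4=2Q'_{13}+Q'_{22}-5p_4 .$$

By (7) and (10),

$$\begin{aligned}
EA_4&\equiv2m_4,& EA'_2&\equiv m_4,\\
EA_6&\equiv24m_4+6m_5,& EA'_4&\equiv6m_4+2m_5,\\
EA_8&\equiv252m_4+120m_5+24m_6,& EA'_6&\equiv39m_4+24m_5+6m_6,\\
EA_{10}&\equiv2760m_4+1860m_5+720m_6+120m_7,\quad& EA'_8&\equiv300m_4+252m_5+120m_6+24m_7 .
\end{aligned}$$

We now multiply the series. The two longest products are

$$\begin{aligned}
(A\Psi)_{10}&=A_{10}-\tfrac14p_4A_6-\tfrac15p_5A_5-\tfrac16p_6A_4+9\rho\Psi_8+18\Psi_{10},\\
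(A'\Psi)_8&=A'_8-\tfrac14p_4A'_4-\tfrac15p_5A'_3-\tfrac16p_6A'_2-9\Psi_8 .
\end{aligned}$$

Substituting (10) and Table 1 yields Table 2. For example, the coefficient of $m_4$ in $E(A\Psi)_{10}$ is $2760-756-285+74.25+270=2063.25$. All decimals are exact. For each of the four series, the parts of lower even degree have constant expectation.

| | $m_4$ | $m_5$ | $m_6$ | $m_7$ | $\tau_1$ | $\tau_2$ | $\tau_3$ |
|---|---|---|---|---|---|---|---|
| $\Psi_8$ | 0.75 | 0 | 0 | 0 | 0 | 0 | 0 |
| $\Psi_{10}$ | 15 | 2.4 | 0 | 0 | 0 | 0 | 0 |
| $\Psi_{12}$ | 200.4375 | 72 | 10 | 0 | −4.5 | 0 | 0 |
| $\Psi_{14}$ | 2536.875 | 1423.8 | 420 | 360/7 | −135 | −72 | −60 |
| $(p_4\Psi)_8$ | −6 | 0 | 0 | 0 | 0 | 0 | 0 |
| $(p_4\Psi)_{10}$ | −60 | 0 | 0 | 0 | 0 | 0 | 0 |
| $(p_4\Psi)_{12}$ | −245.25 | 0 | 0 | 0 | 54 | 0 | 0 |
| $(p_4\Psi)_{14}$ | −135 | 496.8 | 0 | 0 | 1080 | 288 | 480 |
| $(A\Psi)_4$ | 2 | 0 | 0 | 0 | 0 | 0 | 0 |
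| $(A\Psi)_6$ | 24 | 6 | 0 | 0 | 0 | 0 | 0 |
| $(A\Psi)_8$ | 210 | 120 | 24 | 0 | −6 | 0 | 0 |
| $(A\Psi)_{10}$ | 2063.25 | 1700.7 | 720 | 120 | −132 | −102 | −96 |
| $(A'\Psi)_2$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $(A'\Psi)_4$ | 6 | 2 | 0 | 0 | 0 | 0 | 0 |
| $(A'\Psi)_6$ | 23.25 | 24 | 6 | 0 | 0 | 0 | 0 |
| $(A'\Psi)_8$ | 107.25 | 202.5 | 120 | 24 | 0 | −6 | −12 |

Table 2: Coefficients of the seven invariants in the expectations $EF_l$.

*Step 4: the linear system.* The multipliers that we need in (8), for $j=0,1,\dots$, are

$$\begin{aligned}
l=8:&\quad 1,\ -13.5,\ 70.875,\ -177.1875; & l=12:&\quad 1,\ -19.5,\ 160.875;\\
l=10:&\quad 1,\ -16.5,\ 111.375,\ -389.8125;\qquad & l=14:&\quad 1,\ -22.5,\ 219.375,\ -1206.5625 .
\end{aligned}$$

Let $\delta$ be the difference of the vectors $y$ of two complex designs. The constants cancel in this difference, so $\delta$ solves the homogeneous system in Table 3.

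| $(F,l)$ | $m_4$ | $m_5$ | $m_6$ | $m_7$ | $\tau_1$ | $\tau_2$ | $\tau_3$ |
|---|---|---|---|---|---|---|---|
| $(\Psi,10)$ | 2.625 | 2.4 | 0 | 0 | 0 | 0 | 0 |
| $(\Psi,12)$ | 28.59375 | 25.2 | 10 | 0 | −4.5 | 0 | 0 |
| $(A\Psi,8)$ | 27.75 | 39 | 24 | 0 | −6 | 0 | 0 |
| $(p_4\Psi,14)$ | −540 | 496.8 | 0 | 0 | −135 | 288 | 480 |
| $(A\Psi,10)$ | 491.625 | 388.95 | 324 | 120 | −33 | −102 | −96 |
| $(A'\Psi,8)$ | 41.4375 | 20.25 | 39 | 24 | 0 | −6 | −12 |
| $(\Psi,14)$ | 412.734375 | 330.3 | 195 | 360/7 | −33.75 | −72 | −60 |

Table 3: Linear parts of the seven identities (8).

Given the $m_4$-component of $\delta$, the first three rows determine the components for $m_5$, $m_6$ and $\tau_1$. The next three rows then determine the others, because their minor in the columns $m_7,\tau_2,\tau_3$ equals $24\cdot24192\ne0$. Substitution in these six rows confirms that

$$\delta=c\,(32768,\ -35840,\ 50016,\ -51647,\ 118656,\ -45996,\ 134928)$$

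for some $c\in\mathbb{C}$. The last row now reads

$$0=c\,\Big(2651040-\frac{360}{7}\cdot51647\Big)=-\frac{35640}{7}\,c .$$

Hence $c=0$ and $\delta=0$. ■

**Proof of Theorem 2.** The first statement follows from Lemmas 1 and 2. Suppose that a real design exists. The matrix $(G_{ij}^2)$ is the Gram matrix of the symmetric $3\times3$ matrices $d_id_i^T$. It is therefore real symmetric of rank at most six, and its trace is $9$. By (4), the all-one vector is an eigenvector with eigenvalue $3$. So there are at most five other nonzero eigenvalues, and they sum to $6$. Since $m_4$ is the sum of the squared eigenvalues,

$$m_4\ge9+\frac{36}{5}=\frac{81}{5}>\frac{459}{32},$$

a contradiction. ■

## 4 Gradient estimation using a pentagon

### 4.1 Splitting a scheme into blocks

We return to general $n$ and to arbitrary weights. For a subspace $V\subseteq\mathbb{R}^J$, let $V^2$ be the span of the coordinatewise products of pairs of vectors in $V$. We use the Kneser theorem of Mirandola and Zémor [15, Theorem 3.3], which holds over every field. For $V\neq0$ it gives

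$$\dim V^2\ge2\dim V-\dim\{v\in\mathbb{R}^J: vV^2\subseteq V^2\}.\tag{11}$$

For a set $B$ of indices, put $T_B=\sum_{k\in B}w_kd_k^T$.

**Lemma 3** *The indices of a second-order scheme can be partitioned into blocks $B$ such that*

$$|B|\ge3\operatorname{rank}T_B-1,\qquad \sum_{k\in B}q(d_k)w_k=0\ \text{ for every quadratic form } q.$$

**Proof.** Each index with $d_k=0$ forms a block by itself. Let $J$ be the set of remaining indices, and let $V=\{(u^Td_k)_{k\in J}:u\in\mathbb{R}^n\}$. Then $V^2$ consists of the vectors $(q(d_k))_{k\in J}$.

Partition $J$ into as many blocks as possible, subject to $V^2$ being closed under multiplication by the indicator of each block. By (2), the second assertion holds for every block.

Let $V_B$ be the restriction of $V$ to a block $B$. If $vV_B^2\subseteq V_B^2$, then the same inclusion holds for every polynomial in $v$, and hence for the indicators of the level sets of $v$. By maximality of the partition, $v$ is constant on $B$. Thus (11) gives $\dim V_B^2\ge2\dim V_B-1$.

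The space $W_B=\{(u^Tw_k)_{k\in B}:u\in\mathbb{R}^n\}$ is orthogonal to $V_B^2$, so

$$|B|\ge\dim W_B+2\dim V_B-1.$$

Both $W_B$ and $V_B$ have dimension at least $\operatorname{rank}T_B$. ■

### 4.2 The pentagon scheme

Let $N$ be odd with $2n<N<5n/2$. Then $n\ge3$ and

$$\mu:=\frac{n-2}{N-5}\in\Big(\frac25,\frac12\Big].$$

The *pentagon scheme* starts with the five directions and weights

$$d_k=\big(\cos\tfrac{2\pi k}5,\ \sin\tfrac{2\pi k}5,\ 0,\dots,0\big)^T,\qquad w_k=\tfrac25d_k,\qquad k=1,\dots,5 .$$

The other $N-5$ directions form a 3-design in the last $n-2$ coordinates, with $w_k=\mu d_k$. Such a design exists because $N-5$ is even and at least $2(n-2)$ [1]. For $N=2n+1$, which includes the case $n=3$, it consists of the CFD directions. The pentagon itself is a classical response surface design [4].

Both parts are 3-designs in their own subspaces, so the scheme is second-order. Its matrix $C$ has the eigenvalue $\frac25$ twice and the eigenvalue $\mu$ with multiplicity $n-2$. Applying (5) to the two orthogonal parts gives $\|\text{error}_d\|^2\le nh^4D_3^2/36$.

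**Theorem 3** *Let $N$ be odd with $2n<N<5n/2$. For every second-order scheme we have*

$$E\|\text{error}_s\|^2\ge\Big(\frac45+\frac{(n-2)^2}{N-5}\Big)\frac{\sigma^2}{h^2}.$$

*If $M_4\ge3\sigma^4$, we also have*

$$VAR\|\text{error}_s\|^2\ge\frac{2\sigma^4\big(\frac8{25}+(n-2)\mu^2\big)+(M_4-3\sigma^4)\big(\frac{16}{125}+(N-5)\mu^4\big)}{h^4}.$$

*The pentagon scheme attains both bounds.*

**Proof.** Attainment follows from (3).

For the lower bounds we use weak majorization. For nonnegative vectors of equal length, write $s\succeq t$ if, for every $j$, the sum of the $j$ largest entries of $s$ is at least that of $t$. This implies $\sum s_i^p\ge\sum t_i^p$ for all $p\ge1$ [14]. Let $(a^{[j]},b^{[l]})$ consist of $j$ copies of $a$ and $l$ copies of $b$, where $a\ge b$. To prove $s\succeq(a^{[j]},b^{[l]})$ it suffices to compare the sums of the $j$ largest entries and the totals, because ordered partial sums are concave in the number of terms.

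Since $N$ is odd, Lemma 3 gives a block $B$ of odd size $L$. Let $r=\operatorname{rank}T_B$. From $L\ge3r-1$ and the oddness of $L$ we get $L\ge5r/2$. As $L\le N<5n/2$, it follows that $r<n$. Hence $T_B\ne I$ and $L<N$. Put

$$\alpha=\frac{n-r}{N-L},\qquad\gamma=\frac rL\le\frac25 .$$

We claim that $\alpha\ge\mu$, which is equivalent to $r-2\le\mu(L-5)$. For $L\ge5$ this follows from $r\le\frac25L$ and $\mu>\frac25$. For $L\in\{1,3\}$ it follows from $r\le\frac12(L-1)$ and $\mu\le\frac12$.

Let $P$ be the orthogonal projection on the kernel of $T_B$. By (2), $P=\sum_{k\notin B}w_kd_k^TP$. Taking traces here and in (2) gives

$$\sum_{k\notin B}\|Pw_k\|\ge n-r,\qquad \sum_k\|w_k\|\ge n.\tag{12}$$

Consequently

$$(\|w_k\|)_{k}\ \succeq\ \big(\alpha^{[N-L]},\gamma^{[L]}\big)\ \succeq\ \big(\mu^{[N-5]},(\tfrac25)^{[5]}\big).\tag{13}$$

The first relation follows from (12). In the second, both totals equal $n$. The $N-5$ largest entries of the middle vector sum to $(N-5)\alpha$ if $L\le5$, and to $n-5\gamma$ if $L>5$. In both cases the sum is at least $n-2$, as required.

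Taking $p=2$ and $p=4$ in (13), we obtain

$$S\ge(n-r)\alpha+r\gamma\ge(n-2)\mu+\tfrac45,\qquad \sum_k\|w_k\|^4\ge\tfrac{16}{125}+(N-5)\mu^4.\tag{14}$$

This proves the first bound.

For the second bound we show that the vector $\lambda$ of eigenvalues of $C$ satisfies

$$\lambda\ \succeq\ \big(\alpha^{[n-r]},\gamma^{[r]}\big)\ \succeq\ \big(\mu^{[n-2]},(\tfrac25)^{[2]}\big).\tag{15}$$

The totals were compared in (14). By (12) and the Cauchy–Schwarz inequality, the $n-r$ largest eigenvalues have sum at least

$$\operatorname{tr}(PC)\ge\sum_{k\notin B}\|Pw_k\|^2\ge\frac{(n-r)^2}{N-L}=(n-r)\alpha .$$

This gives the first relation. If $r\le2$, the second follows from $\alpha\ge\mu$. If $r>2$, the Cauchy–Schwarz inequality gives

$$(n-r)\alpha+(r-2)\gamma\ \ge\ \frac{(n-2)^2}{(n-r)/\alpha+(r-2)/\gamma}=\frac{(n-2)^2}{N-2/\gamma}\ \ge\ (n-2)\mu ,$$

and the second relation follows again.

From (15) we get $\operatorname{tr}C^2\ge\frac8{25}+(n-2)\mu^2$. Inserting this and (14) in (3) proves the variance bound. ■

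## 5 Comparison of the schemes

For $N\ge2n$, let $S^*(n,N)$ be the smallest value of $S$ over all second-order schemes. The minimum exists, because CFD padded with zero weights is feasible and the schemes with $S$ below a given bound form a compact set. The minimal stochastic error is $S^*(n,N)\sigma^2/h^2$.

**Theorem 4** *For $n\ge2$ and $N\ge2n$, the value $S^*(n,N)$ is as given in Table 4.*

| Number of evaluations | $S^*(n,N)$ | Scheme |
|---|---|---|
| $N$ even | $n^2/N$ | 3-design |
| $N$ odd, $N<5n/2$ | $\frac45+\frac{(n-2)^2}{N-5}$ | Pentagon scheme |
| $N$ odd, $N\ge5n/2$, apart from the next two rows | $n^2/N$ | 3-design |
| $(n,N)=(3,9)$ | $1<S^*\le66/65$ | Upper bound in the Appendix |
| $(n,N)=(5,13)$ | $25/13<S^*\le202/105$ | Upper bound in the Appendix |

Table 4: Minimal stochastic error of second-order schemes, in units of $\sigma^2/h^2$.

**Proof.** The first and third rows follow from Theorem 1 and Bajnok's constructions, stated in Section 1. The second row is Theorem 3. The lower bound in the fourth row follows from Theorems 1 and 2.

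It remains to exclude a 3-design with $(n,N)=(5,13)$. Apply Lemma 3 with $w_k=\frac5{13}d_k$. The matrices $T_B$ are positive semidefinite and sum to $I$. So a block of rank $r$ has $\frac5{13}|B|=\operatorname{tr}T_B\le r$. Together with $|B|\ge3r-1$, this leaves only $(|B|,r)=(2,1)$ and $(5,2)$. There are thus four blocks of rank one, and one block $B$ of five unit vectors in a plane.

Regard these five vectors as complex numbers $z_k$ of modulus one, with elementary symmetric functions $e_j$. Lemma 3 gives $\sum z_k=\sum z_k^3=0$, so $e_1=e_3=0$. Then $e_2=e_5\overline{e_3}=0$, and therefore $\sum z_k^2=0$. Hence both nonzero eigenvalues of $T_B$ equal $\frac5{13}\cdot\frac52<1$. So $I-T_B$ has rank five, although it is a sum of four matrices of rank one. This is impossible. ■

By the Cauchy–Schwarz inequality, the value in the second row is strictly larger than $n^2/N$. Table 4 therefore also shows that Bajnok's list of sizes is complete.

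To see what the table means in practice, suppose that one evaluation is added to CFD, for which $S=n/2$. Repeating one of the existing evaluations lowers $S$ by $1/8$. Replacing the four evaluations in one coordinate plane by a pentagon lowers it by $1/5$, and no second-order scheme does better. Formula (1) would suggest a gain that tends to $1/4$ as $n$ grows. The pentagon needs no replicates, so it also applies to the numerical noise discussed in [6].

The schemes in the first three rows all satisfy $\|\text{error}_d\|^2\le nh^4D_3^2/36$. The resulting upper bound on their total error is minimized by the step size

$$h_e=\sqrt[6]{\frac{18\,S^*(n,N)\,\sigma^2}{nD_3^2}} .$$

## 6 Conclusions

Among linear schemes that are exact for quadratic functions and take steps of length at most $h$, the mean stochastic error of the factorial schemes in [6] cannot be improved. Whether it can be matched depends on the number of evaluations. Nine evaluations in three variables cannot match it, although eight and ten can. For odd $N$ between $2n$ and $5n/2$, the pentagon scheme has the smallest stochastic error. If $M_4\ge3\sigma^4$, as for normal noise, it also minimizes the variance of the squared stochastic error.

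We have not determined the exact values of $S^*(3,9)$ and $S^*(5,13)$. Our lower bounds concern the stochastic error, and we make no claim of optimality for the total error or among nonlinear estimators.

## Appendix: Schemes for the two exceptional cases

Both schemes in Table 5 contain the regular pentagon of Section 4.2 in the first two coordinates. The other directions come in opposite pairs, so the first and third moments of the directions vanish. With $K=\sum_kd_kd_k^T$, the least squares weights $w_k=K^{-1}d_k$ therefore satisfy (2), and $S=\operatorname{tr}K^{-1}$.

| $(n,N)$ | Directions added to the pentagon | Diagonal matrix $K$ | $S$ |
|---|---|---|---|
| $(3,9)$ | $\frac14(0,\pm\sqrt3,\pm\sqrt{13})$, all four sign choices | $(\frac52,\frac{13}4,\frac{13}4)$ | $66/65$ |
| $(5,13)$ | $\pm\frac18(0,1,\sqrt{21}\,v)$, with $v\in\{-1,1\}^3$ and $v_1v_2v_3=1$ | $(\frac52,\frac{21}8,\frac{21}8,\frac{21}8,\frac{21}8)$ | $202/105$ |

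Table 5: Schemes giving the upper bounds in Table 4.
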